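# Inference of the strongly coupled Kinetic Ising Model from sparsely observed records: an all-or-nothing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of inferring the couplings of a Kinetic Ising Model when each spin is recorded only with a small, spin-dependent probability. The couplings are independent Gaussians of variance $J_1^2/N$ and there are no external fields. The data are long independent records, started at random, with $T$ time steps in total. The observation probabilities have mean $p$ and bounded relative dispersion. We let $N\to\infty$ first, and then take $p$ small and $J_1$ large. Let $p_c\simeq0.947/J_1$ be the entropy rate of the dynamics in bits per spin. When $p$ exceeds $p_c$ by a fixed factor, we prove that Bayes-optimal inference has an all-or-nothing transition at
$$T_c=\frac{N\log_2(1/p)}{p-p_c}.$$
Below $T_c$ no method does appreciably better than blind guessing, on either the couplings or the missing values. Above $T_c$ both are recovered almost perfectly. When $p$ is below $p_c$ by a fixed factor, order $N/p^2$ steps are necessary and sufficient. The estimator that attains $T_c$ is not known to be computable in polynomial time.

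## I. Introduction

Networks of binary units that influence each other through time are a standard description of neurons, traders and voters. Their simplest version is the Kinetic Ising Model. With complete data its inverse problem is a logistic regression, and for dense asymmetric couplings it also has a Mean Field solution in terms of pair correlations [1].

Incomplete data are less well understood. Spins that are never observed have been treated by path integrals [2], by replicas at known couplings [3] and by message passing [4]. Campajola, Lillo and Tantari [5], motivated by traders who reveal their opinion only when they trade, studied the setting in which spin $i$ is seen at each time with probability $p_i$. They proposed an approximate Expectation-Maximization method, and a stochastic one followed in [6]. In the simulations of [5], performance improves with stronger couplings, deteriorates with heterogeneous $p_i$, and collapses when the mean rate $p$ is small. The authors leave open a rigorous law for the amount of data required. Without such a law one cannot tell the limits of an algorithm from those of the data.

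Pair correlations suggest an answer. A pair of values is seen with probability of order $p^2$, so missing data should multiply the required length by $p^{-2}$. For sparse Gaussian vector autoregressions, Dalle and De Castro [7] proved that this cost is minimax optimal. For binary models, guarantees are known for logistic autoregressions with rows in the unit $\ell_1$ ball and detection rate above $1/\pi$ [8], and for equilibrium Ising models of bounded width [9]. These results do not cover the dense model of [5].

We determine the law for the dense model when observations are rare, couplings are strong, and the data come in many long independent records. The cost $p^{-2}$ is correct below a critical rate $p_c$. Above $p_c$ the cost falls to order $p^{-1}\log(1/p)$, and we find the exact leading constant. Under two moment bounds on the $p_i$, the threshold depends only on their mean.

That a *known* system can be tracked once the data rate exceeds its entropy rate is a classical principle [10], and so is the use of chaos for error correction [11]. Here the system itself is unknown, and must be learned from trajectories that cannot be tracked without it. All-or-nothing transitions are known in sparse regression [12] and in noiseless discrete channels [13], where the inputs are independent and fully observed. We borrow the truncated second moment strategy of [12]. The main new ingredient is a rigidity estimate: a trajectory correlated with a given sequence on a non-negligible set of times pins down the couplings to relative precision nearly $p$.

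Section II defines the model and states the theorem and the rigidity estimate. Section III derives the theorem, one regime at a time, and Section IV concludes. The appendices prove the estimates on the dynamics.

## II. Solving the Inverse Problem with rare observations

Write $\beta=J_1$ and $J=\beta W$, where $W$ is an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. A *record* is a sequence $x(0),\dots,x(L)\in\{\pm1\}^N$, with $x(0)$ uniform and
$$\mathbb P[x(t+1)\mid x(t),W]=\prod_{i=1}^N\frac{1+x_i(t+1)\tanh\big(\beta(Wx(t))_i\big)}2.\tag{1}$$
The complete data $X$ consist of $R$ records, independent given $W$. A *step* is a pair $a=(r,t)$, with $r$ a record and $0\le t<L$, so there are $T=RL$ steps. We write $x_a$ for the configuration at step $a$ and $x_a^+$ for its successor. A step is *inner* if $1\le t\le L-2$.

Each value $x_{ai}$ is observed with probability $p_i$, independently of everything else. Let $\Omega$ be the set of observed pairs $(a,i)$, so that the data are $\mathcal O=(\Omega,X_\Omega)$. We write $p_i=pw_i$ and assume
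$$\frac1N\sum_iw_i=1,\qquad\frac1N\sum_iw_i^2\le K,\qquad\frac1N\sum_i\frac1{w_i}\le K.\tag{2}$$
The parameters $\beta$ and $p_i$ are known.

For a matrix $M$, let $\|M\|$ be the operator norm, $|M|_2^2=N^{-1}\operatorname{tr}M^\top M$, and $|M|_1=N^{-1}\operatorname{tr}(M^\top M)^{1/2}$. We use the optimal versions of the two metrics of [5].

1. The relative error on the couplings is $\mathrm{MMSE}=\mathbb E|W-\mathbb E[W\mid\mathcal O]|_2^2$. It equals $1$ without data.
2. The Reconstruction Efficiency $\mathrm{RE}$ is the expected number of missing values guessed correctly by the best rule, divided by the expected number of missing values. It equals $1/2$ for blind guessing.

Let $\mathsf H$ be the binary entropy in nats, and let $\xi$ denote a standard Gaussian. Put
$$h=\mathbb E\,\mathsf H\Big(\frac{1+\tanh\beta\xi}2\Big),\qquad p_c=\frac h{\log2}.\tag{3}$$
Since $\int\mathsf H(\frac{1+\tanh g}2)\,dg=\pi^2/6$, we have $\beta p_c\to\pi^2/(6\sqrt{2\pi}\log2)\simeq0.947$ as $\beta\to\infty$. For $p>p_c$ put
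$$\alpha_c=\frac{\log_2(1/p)}{p-p_c}.\tag{4}$$

**Theorem 1.** *For every $K\ge1$ and $\delta\in(0,1/2)$ there are $\epsilon_0>0$ and $C<\infty$ with the following property. Fix $p\le\epsilon_0$, $\beta\ge1/\epsilon_0$ and $L\ge p^{-1}\log(1/p)$. Assume (2), and let $N\to\infty$ with $T/N\to\alpha\in(0,\infty)$.*

*(a) If $p\ge(1+\delta)p_c$ and $\alpha\le(1-\delta)\alpha_c$, then*
$$\liminf\mathrm{MMSE}\ge1-\delta,\qquad\limsup\mathrm{RE}\le\tfrac12+\delta.$$

*(b) If $p\ge(1+\delta)p_c$ and $\alpha\ge(1+\delta)\alpha_c$, then*
$$\limsup\mathrm{MMSE}\le\delta,\qquad\liminf\mathrm{RE}\ge1-\delta.$$

*(c) If $p\le(1-\delta)p_c$, then*
$$e^{-C\alpha p^2}\le\liminf\mathrm{MMSE}\le\limsup\mathrm{MMSE}\le\frac C{\alpha p^2}.$$
*The last inequality holds for any value of $p/p_c$, and a polynomial-time estimator satisfies it.*

Formula (4) can be read as a balance. The data supply $pNT$ bits, the thermal noise consumes $p_cNT$, and the couplings at relative precision $p$ take $N^2\log_2(1/p)$. Part (a) says that even a crude estimate is unavailable until all these digits have been paid for.

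**Notation.** Constants $C,c$ depend only on $K$ and $\delta$. We choose an integer $n\ge18/\delta$, large in terms of these constants, and then take $\epsilon_0$ small. The symbols $o$ and $O$, and the abbreviation whp (with probability tending to one), refer to $N\to\infty$ with all other parameters fixed. Set
$$\lambda=\log(1/p),\qquad\theta=p^{1/n},\qquad\sigma=\theta^5,\qquad d_0=(p+1/\beta)^2.$$
Thus $\theta\lambda^2$ is as small as we wish. The linear response is
$$\chi=\mathbb E\,\xi\tanh\beta\xi=\beta\,\mathbb E\cosh^{-2}\beta\xi\in\big[0.75,\sqrt{2/\pi}\,\big].$$

For two configurations we use the plain and weighted overlaps and distances
$$q=\frac{x\cdot x'}N,\qquad\tilde q=\frac1N\sum_iw_ix_ix'_i,\qquad d=\frac{1-q}2,\qquad\tilde d=\frac{1-\tilde q}2.$$
For two data sets $X,X'$, a subscript $a$ denotes the value at step $a$, and no subscript denotes the average over steps. By (2) and Cauchy–Schwarz, $d\le(K\tilde d)^{1/2}$.

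We reveal the couplings scale by scale. Let $B_s$, $0\le s\le1$, be a matrix Brownian motion in the time $s^2$, with $B_0=0$ and $B_1=W$. Put $A_s=W-B_s$. Then $A_s$ and $B_s$ are independent, and $A_s$ describes $W$ to relative precision $s$. We abbreviate $A=A_\sigma$, and write $\Theta=((A_s)_s,X)$ for all the hidden variables. Primes denote a second copy.

Finally, let $m_s(u)=\mathbb E\tanh\beta(u+s\xi)$. Let $\mathbb Q_s$ be the law of a record generated by (1) with $\tanh(\beta Wx)$ replaced by $m_s(A_sx)$. It depends only on $A_s$, and $\mathbb Q_0$ is the true law given $W$.

The rigidity estimate, proved in Appendix C, is the following.

**Proposition 2.** *Suppose $p\ge p_c$ and $\alpha\ge1/p$. There is a set $\mathcal T$, with $\Theta\in\mathcal T$ whp, such that the following holds for large $N$. For every fixed data set $X$, one can assign to each $\Theta'\in\mathcal T$ a set of steps $S$ so that*
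$$\sum_{a\notin S}|\tilde q_a|\le C\theta T,\tag{5}$$
*and, for every $\tau\in[0,1]$ and every value of $A'$,*
$$\frac1{N^2}\log\mathbb P\big(\Theta'\in\mathcal T,\ |S|=\tau T\mid A'\big)\le-\tau\alpha h-\Big(1-\frac9n\Big)\lambda\mathbf 1_{\tau\ge\theta}+C\theta\alpha p.\tag{6}$$

We compare this cost with the benefit of matching the observations. Let $\mathcal M$ be the event that every step has between $(1-\theta)pN$ and $(1+\theta)pN$ observed spins. It holds whp by the Chernoff bound. Define
$$\mathcal G(X,X')=\mathbb E_\Omega\big[\mathbf 1_{\mathcal M}\,2^{|\Omega|}\,\mathbf 1\{X_\Omega=X'_\Omega\}\big].$$
This is a product over steps. The factor of step $a$ is at most $\prod_i(1+p_ix_{ai}x'_{ai})\le e^{pN\tilde q_a}$. It is also at most $2^{(1+\theta)pN}e^{-pN\tilde d_a}$. Hence, for any set of steps $S$,
$$\log\mathcal G\le pN\Big[(1+\theta)|S|\log2-\sum_{a\in S}\tilde d_a+\sum_{a\notin S}|\tilde q_a|\Big].\tag{7}$$

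Both metrics improve when records are added; for RE this uses their exchangeability. In (a) and (b) we may therefore take $\alpha=(1\mp\delta)\alpha_c$. Then $1\le\alpha p\le C\lambda$ and $\alpha(p\log2-h)=\lambda\alpha/\alpha_c$. Combining (5)–(7) gives, for all $X$, $A'$, $\tau$ and $\Delta\in[0,1]$,
$$\begin{aligned}&\frac1{N^2}\log\mathbb E\big[\mathcal G(X,X');\ \Theta'\in\mathcal T,\ |S|=\tau T,\ \tilde d\ge\Delta\mid A'\big]\\&\qquad\le\tau\lambda\frac\alpha{\alpha_c}-\Big(1-\frac9n\Big)\lambda\mathbf 1_{\tau\ge\theta}-\alpha p(\Delta-1+\tau)_++C\theta\lambda.\end{aligned}\tag{8}$$
There are only $T+1$ values of $\tau$, so summing over them does not affect this scale.

## III. The three regimes

We treat in turn:

1. rates above $p_c$ with too little data;
2. rates above $p_c$ with enough data;
3. rates below $p_c$.

The first two follow from (8). The lower bounds also use the Gaussian rate-distortion inequality [14]: if $M$ is an $N\times N$ matrix with i.i.d. centered Gaussian entries, then every estimator $\hat M(\mathcal O)$ satisfies
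$$\mathbb E|M-\hat M|_2^2\ge e^{-2I(M;\mathcal O)/N^2}\,\mathbb E|M|_2^2.\tag{9}$$

### A. Regime 1: below the threshold

Let $\alpha=(1-\delta)\alpha_c$ and $\Delta=0$. The right side of (8) is at most $C\theta\lambda$ for $\tau<\theta$, and at most $-\delta\lambda/3$ for $\tau\ge\theta$.

Given $(A,X,\Omega)$, draw $\Theta'$ from the prior conditioned on $A'=A$. For an event $\mathcal A$ put
$$Z_{\mathcal A}=2^{|\Omega|}\,\mathbb P(\mathcal A,\ X'_\Omega=X_\Omega\mid A,X,\Omega),$$
and write $Z$ when $\mathcal A$ is the sure event. Thus $Z$ is the likelihood ratio of the observed values, given $A$, against fair coins. Consequently $Z\le2^{NT}$, $\mathbb E[1/Z]\le1$, and
$$I(A;\mathcal O)\le\mathbb E|\Omega|\log2-H(X_\Omega\mid A,\Omega)=\mathbb E\log Z.$$

The ratio $Z_{\mathcal A}/Z$ is the probability of $\mathcal A$ when $\Theta'$ is drawn from the posterior given $(\mathcal O,A)$. In particular $\mathbb E[Z_{\mathcal T}/Z]=\mathbb P(\Theta\in\mathcal T)\to1$, so $Z\le2Z_{\mathcal T}$ whp. By (8),
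$$\mathbb E[\mathbf 1_{\mathcal M}Z_{\mathcal T}]\le e^{C\theta\lambda N^2}.$$
Markov's inequality and the bound $Z\le2^{NT}$ now give $I(A;\mathcal O)\le C\theta\lambda N^2+o(N^2)$. By (9) and $\mathbb E|W-A|_2^2=\sigma^2$,
$$\liminf\sqrt{\mathrm{MMSE}}\ge\sqrt{1-\sigma^2}\,e^{-C\theta\lambda}-\sigma.$$

For the missing values, take $\mathcal A=\{\Theta'\in\mathcal T,\ |S|\ge\theta T\}$. Whp $Z_{\mathcal A}\le e^{-\delta\lambda N^2/4}$ and $Z\ge e^{-N}$. So a posterior sample whp lies in $\mathcal T$ and has $|S|<\theta T$. By (5), it then has $\tilde q\le C\theta$.

Let $\bar x_{ai}=\mathbb E[x_{ai}\mid\mathcal O,A]$. Since $X$ and the sample are conditionally independent with the same law,
$$\frac1{NT}\sum_{a,i}w_i\,\mathbb E\bar x_{ai}^2=\mathbb E\tilde q\le C\theta+o(1).$$
By (2), the average of $\mathbb E|\bar x_{ai}|$ is at most $C\sqrt\theta+o(1)$. The best guess of $x_{ai}$ is right with conditional probability $(1+|\bar x_{ai}|)/2$. Hence $\limsup\mathrm{RE}\le\frac12+C\sqrt\theta$, even for a rule that is told $A$. This proves (a). ∎

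### B. Regime 2: above the threshold

Let $\alpha=(1+\delta)\alpha_c$, so that $\alpha p\ge\lambda$. Write $P(X)$ for the prior probability of the complete data. We first show that whp
$$P(X)\ge\exp\big(-N^2[(1+2/n)\lambda+\alpha h]\big).\tag{10}$$

Take $s=\theta p$. By (A1) below, and since $\alpha/L\le C$, whp $X$ belongs to the set
$$\mathcal X(A_s)=\big\{X:\ \mathbb Q_s^{\otimes R}(X)\ge e^{-N^2(\alpha h+C)}\big\},$$
which has at most $e^{N^2(\alpha h+C)}$ elements.

Given $W$, the matrix $A_s$ is independent of $X$. So the density of the joint law of $A_s$ and $(W,X)$, relative to the product of their laws, is that of the Gaussian pair $(A_s,W)$. By the law of large numbers it is whp at most $(e/s)^{N^2}$. Changing measure to the product law, the probability that (10) fails is at most
$$o(1)+(e/s)^{N^2}\,e^{N^2(\alpha h+C)}\,e^{-N^2[(1+2/n)\lambda+\alpha h]}.$$
This tends to zero, because $\log(1/s)=(1+1/n)\lambda$.

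Now draw $\Theta'$ from the posterior given $\mathcal O$. Its marginal law is the prior, so $\Theta'\in\mathcal T$ whp. On $\mathcal M$, its conditional density relative to the prior is at most
$$\frac{\mathbf 1\{X'_\Omega=X_\Omega\}}{P(X)}\le\frac{2^{-(1-\theta)pNT}}{P(X)}\,2^{|\Omega|}\,\mathbf 1\{X'_\Omega=X_\Omega\}.$$
Consider the event that $\mathcal M$ and (10) hold, $\Theta'\in\mathcal T$, $|S|=\tau T$ and $\tilde d\ge\Delta$. By (8), its log-probability divided by $\lambda N^2$ is at most
$$1+\frac2n-(1+\delta)(1-\tau)-\Big(1-\frac9n\Big)\mathbf 1_{\tau\ge\theta}-(\Delta-1+\tau)_++C\theta.$$
For $\tau<\theta$ this is at most $2/n-\delta+C\theta<0$. For $\tau\ge\theta$ it is at most $11/n-\Delta+C\theta$, which is negative for $\Delta=12/n$. Hence whp
$$d(X,X')\le\sqrt{12K/n}.$$
Guessing the missing values by $X'$ proves the claim on RE.

For the couplings, let $D$ and $\Sigma$ be the averages of $x_a^+x_a^\top$ and $x_ax_a^\top$ over the inner steps. Lemma 4 below, with $s=1$, gives whp
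$$|D-\chi W\Sigma|_2\le C\alpha^{-1/2},\qquad\Sigma\succeq I/3+\Xi,\qquad|\Xi|_2\le C\alpha^{-1/2}.\tag{11}$$
The same holds for the primed copy, and whp $\|W\|,\|W'\|\le3$. The triangle inequality gives $|D-D'|_1+|\Sigma-\Sigma'|_1\le C\sqrt d$. Therefore
$$|(W-W')\Sigma|_1\le C(\sqrt d+\alpha^{-1/2}).$$
Multiplying by the regularized inverse $\Sigma^\dagger$ of (A4) gives the same bound for $|W-W'|_1$. Finally, $|W-W'|_2^2\le6|W-W'|_1$ whp, and $|W-W'|_2^2$ is uniformly integrable. Thus
$$\limsup\mathrm{MMSE}=\tfrac12\limsup\mathbb E|W-W'|_2^2\le C(n^{-1/4}+p^{1/2}).$$
Our choice of $n$ and $\epsilon_0$ proves (b). ∎

### C. Regime 3: below the critical observation rate

Let $p\le(1-\delta)p_c$. We use Appendix B with $s=0$, for two records $x,x'$ that are independent given $W$.

Call $(W,x)$ *good* if $W$ is regular and $x$ is spread and isolated, as defined in Appendix B, and each transition of $x$ has probability at most $e^{-N(h-\theta p)}$. This holds whp by Lemmas 3 and 6. Let $S=S(x,x')$ be the set of Lemma 7. All expectations in the next three displays are restricted to both records being good.

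Fix $W$, $x$ and a value of $S$. At each $t\in S$, the pair $(x'(t),x'(t+1))$ has at most $2e^{2N\mathsf H(d_0)}$ possible values. By the Markov property, each joint choice of values contributes probability at most $e^{-N|S|(h-\theta p)}$. Since $p\log2\le(1-\delta)h$, $d_0\le Ch^2$ and $h$ is small, we have $(1+\frac\delta2)(1+\theta)p\log2+2\mathsf H(d_0)+\theta p\le h$. It follows that
$$\mathbb E\,2^{(1+\delta/2)(1+\theta)pN|S|}\le\sum_S2^{|S|}\le3^L.$$

For the other times, Lemma 7 and the inequalities $\lambda\le pL$ and $2ab\le a^2+b^2$ bound $(1+2/\delta)\,p\sum_{t\notin S}|\tilde q_t|$ by $\mathcal E/(32K)+Cp^2L$. Lemma 5 then gives
$$\mathbb E\exp\Big((1+2/\delta)\,pN\sum_{t\notin S}|\tilde q_t|\Big)\le e^{Cp^2NL+o(N)}.$$
The exponents $1+\delta/2$ and $1+2/\delta$ are conjugate. By (7) for one record and Hölder's inequality,
$$\mathbb E\,\mathcal G(x,x')\le e^{Cp^2NL+o(N)}.$$

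Let $Z_1$ be the likelihood ratio of one record's observed values, given $W$, against fair coins. The truncation argument of Regime 1, now with $Z_1\le2^{NL}$, gives $\mathbb E\log Z_1\le Cp^2NL+o(N)$. The records are independent given $W$, so
$$I(W;\mathcal O)\le R\,\mathbb E\log Z_1\le C\alpha p^2N^2+o(N^2).$$
The lower bound in (c) follows from (9). ∎

### D. A polynomial-time estimator

The upper bound in (c) comes from the Mean Field formula of [1], with the usual reweighting of observed pairs [7].

> **Algorithm**
>
> - Put $\hat x_{ai}=x_{ai}/p_i$ if the value is observed, and $\hat x_{ai}=0$ otherwise.
> - Average $\hat x_a^+\hat x_a^\top$ and $\hat x_a\hat x_a^\top$ over the inner steps to get $\hat D$ and $\hat\Sigma$. Reset the diagonal of $\hat\Sigma$ to $1$.
> - Output $\chi^{-1}\hat D\hat\Sigma^\dagger$, projected onto the ball $|\cdot|_2\le2$.

Given $X$, the matrices $\hat D,\hat\Sigma$ are unbiased for $D,\Sigma$. Their $(i,j)$ entries have variance at most $C/(Tp_ip_j)$, since each summand depends on at most two others. Hence
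$$\mathbb E|\hat D-D|_2^2+\mathbb E|\hat\Sigma-\Sigma|_2^2\le\frac C\alpha\Big(\frac1N\sum_i\frac1{p_i}\Big)^2\le\frac{CK^2}{\alpha p^2}.$$
By (11) and (A4), the error of the output is whp at most $C(\alpha^{-1/2}+|\hat D-D|_2+|\hat\Sigma-\Sigma|_2)$. Because of the projection, the exceptional event contributes $o(1)$. This completes the proof of Theorem 1. ∎

This bound involves the harmonic mean of the $p_i$, so it worsens with heterogeneity. The threshold (4) involves only their arithmetic mean.

## IV. Conclusions

We have found how much data is needed to infer a dense, strongly coupled Kinetic Ising Model from rarely observed independent records. Below the entropy rate, pair correlations already achieve the optimal order $N/p^2$. Above it, the couplings and the missing values become recoverable together, at $T_c=N\log_2(1/p)/(p-p_c)$.

The result is asymptotic and does not cover the parameter values simulated in [5]. The records may be arbitrarily long, but their length is fixed as $N\to\infty$, so a single unbroken trajectory is not treated. Neither are spins that are never observed, nor the window $p/p_c\to1$.

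The main question left open is computational. For $p>p_c$, the optimal estimator and our polynomial-time estimator are separated by a factor of nearly $1/p$ in sample size. We conjecture that this gap is intrinsic, but have not proved it.

## Appendix A: Law of large numbers and second order fluctuations

Fix $s\in[0,1]$. For a step $a$ and a site $i$ put $\omega_{ai}=((A_sx_a)_i,(B_sx_a)_i,x^+_{ai})$. We compare it with the reference triple $(u,v,y)$, where
$$u\sim\mathcal N(0,1-s^2),\qquad v\sim\mathcal N(0,s^2),\qquad y=\operatorname{sign}(u+v+\zeta).$$
Here $\zeta$ is logistic with scale $1/(2\beta)$, and $u,v,\zeta$ are independent. Thus $\mathbb E[y\mid u,v]=\tanh\beta(u+v)$ and $\mathbb E[y\mid u]=m_s(u)$.

In Lemma 3 and its uses, $O$ and $o$ hold in every $L^k$ norm, uniformly in $i$. The proof is by Gaussian conditioning, as in [15].

**Lemma 3.** *Take a fixed number of records, and order their steps compatibly with time. There are i.i.d. reference triples $\omega^0_{ai}$, with $\omega^0_a$ independent of the initial states and of the earlier steps, such that:*

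*(i) $x_a\cdot x_b=O(\sqrt N)$ for $a\ne b$.*

*(ii) If $f$ is Lipschitz in $(u,v)$, then $f(\omega_{ai})-f(\omega^0_{ai})=o(1)$. Hence $N^{-1}\sum_if(\omega_{ai})=\mathbb Ef+o(1)$.*

*(iii) Suppose also that $\mathbb Ef=\mathbb Euf=\mathbb Evf=0$, and that $\bar f=\mathbb E[f\mid u,v]$ has bounded second derivatives. For $a\ne b$, let $\Gamma_{ab}=N^{-1/2}\sum_if(\omega_{ai})f(\omega_{bi})$, and define $\Gamma^0_{ab}$ likewise from $\omega^0$. Then $\Gamma_{ab}=\Gamma^0_{ab}+o(1)$.*

*Proof.* Apply Gram–Schmidt to write $x_a=\sqrt N\sum_{b\le a}\Lambda_{ab}e_b$, choosing any new orthogonal unit vector in case of linear dependence. Put $\xi_a=\sqrt N(A_se_a,B_se_a)$. Let $\mathcal F_a$ be generated by the initial states and by the $\xi_b$ and thermal noises $\zeta_b$ with $b<a$.

The vector $e_a$ is $\mathcal F_a$-measurable and orthogonal to the earlier ones. So $\xi_a$ is independent of $\mathcal F_a$, and its rows are independent copies of $(u,v)$. Build $\omega^0_{ai}$ from $\xi_{ai}$ and $\zeta_{ai}$. The true fields are
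$$\mu_i+\Lambda_{aa}\xi_{ai},\qquad\mu_i=\sum_{b<a}\Lambda_{ab}\xi_{bi}.$$

Assume inductively that the configurations generated before step $a$ have mutual overlaps $O(N^{-1/2})$. This is true of the initial states. The Cholesky factor is smooth near the identity and has entries bounded by $1$. Therefore $\mu_i=O(N^{-1/2})$ and $1-\Lambda_{aa}=O(N^{-1})$. Given $\mathcal F_a$, the spins $x^+_{ai}$ are then independent with means $O(N^{-1/2})$. This continues the induction and proves (i).

The true and reference fields differ by $O(N^{-1/2})$, and the spins differ with probability $O(N^{-1/2})$. This proves (ii).

For (iii), let $b<a$. Gaussian integration by parts gives $\mathbb E\nabla\bar f=0$ in each nondegenerate coordinate. Taylor's formula then gives
$$\mathbb E[f(\omega_{ai})\mid\mathcal F_a]=O(|\mu_i|^2+1-\Lambda_{aa})=O(N^{-1}).$$
Given $\mathcal F_a$, the $N$ summands of $\sqrt N(\Gamma_{ab}-\Gamma^0_{ab})$ are independent. They are $o(1)$ and have conditional means $O(N^{-1})$. The Marcinkiewicz–Zygmund inequality concludes. ∎

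Apply (ii) to $f=\log\frac{1+ym_s(u)}2$. For $s=0$, each transition has probability $e^{-N(h+o(1))}$. For small $s>0$, a true record satisfies
$$-\frac1N\log\mathbb Q_s(x)=\log2+Lh_s+o(1),\qquad h_s=H(y\mid u)\le h+Cs\log(1/s).\tag{A1}$$
For the inequality, put $y_0=\operatorname{sign}(u/\sqrt{1-s^2}+\zeta)$. Then $H(y_0\mid u)=h$ and $\mathbb P(y\ne y_0)\le Cs$, so $h_s\le h+\mathsf H(Cs)$.

For a nonempty set $S$ of steps, define
$$\Sigma_S=\frac1{|S|}\sum_{a\in S}x_ax_a^\top,\qquad D^s_S=\frac1{|S|}\sum_{a\in S}\big(x_a^+-m_s(A_sx_a)\big)x_a^\top.$$
We need estimates valid for all $S$ at once. We obtain them by counting four-cycles, as for quasirandom graphs [16].

**Lemma 4.** *Fix $s\in(0,1]$. Whp, for every nonempty set $S$ of inner steps, with $\tau=|S|/T$,*
$$|D^s_S-\chi B_s\Sigma_S|_2\le\frac{C\sqrt{s+1/\beta}}{\tau\sqrt\alpha},\tag{A2}$$
$$\Sigma_S\succeq I/3+\Xi_S\quad\text{for some symmetric }\Xi_S\text{ with}\quad|\Xi_S|_2\le\frac C{\tau\sqrt\alpha}.\tag{A3}$$

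*Proof.* Let $f=y-m_s(u)-\chi v$. It satisfies the assumptions of Lemma 3(iii), since $\mathbb E[f\mid u]=0$ and $\mathbb Eyv=\chi s^2$. Moreover
$$\gamma:=\mathbb Ef^2\le\mathbb E(y-m_s(u))^2\le\min\{1,\ 4\,\mathbb P(y\ne\operatorname{sign}u)\}\le C(s+1/\beta).$$
Write $f_a=(f(\omega_{ai}))_i$. We consider the two families $M_a=f_ax_a^\top$ and $M_a=f_af_a^\top-\gamma I$. Let $\mathsf G_{ab}=N^{-1}\operatorname{tr}M_a^\top M_b$ for $a\ne b$, and $\mathsf G_{aa}=0$. For every set of steps $S$,
$$\Big|\frac1T\sum_{a\in S}M_a\Big|_2^2\le\frac1{T^2}\sum_a|M_a|_2^2+\frac{\|\mathsf G\|}T.$$
By Lemma 3(ii), the first term tends in probability to $\gamma/\alpha$ for the first family and to $\gamma^2/\alpha$ for the second.

We claim that $\mathbb E\operatorname{tr}\mathsf G^4=o(T^4)$, so that the last term tends to zero. For $a\ne b$, the entry $\mathsf G_{ab}$ equals, respectively,
$$\Gamma_{ab}\,\frac{x_a\cdot x_b}{\sqrt N}\qquad\text{or}\qquad\Gamma_{ab}^2-\gamma^2+o(1).$$
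These have bounded moments. So the $O(T^3)$ four-cycles that meet some record twice are negligible.

For four steps in distinct records, choose the order in Lemma 3 so that all their predecessors come first. Their four configurations are then independent of their four arrays $\omega^0$. Along the cycle, the four variables $\Gamma^0$ are normalized sums of i.i.d. terms with uncorrelated components. They converge, with all moments, to independent $\mathcal N(0,\gamma^2)$ variables. The expected product around the cycle thus tends to zero for both families. By exchangeability there are only $L^4$ such expectations, which proves the claim.

The first family gives (A2). For (A3), take $s=1$, so that $x_a^+=\chi Wx_a+f_a$ and $\gamma=1-\chi^2>1/3$. Let $S^-$ be the set of predecessors of $S$. Apply both bounds to $S^-$, and use $\|W\|\le3$ whp. This gives
$$\Sigma_S=\chi^2W\Sigma_{S^-}W^\top+\gamma I+\Xi_S,$$
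with $\Xi_S$ as required. ∎

For a symmetric matrix $\Sigma$, obtain $\Sigma^\dagger$ by replacing each eigenvalue $z$ with $1/\max(z,1/4)$. Then $I-\Sigma\Sigma^\dagger=(I-4\Sigma)_+$. If $\Sigma\succeq I/3+\Xi$, monotonicity of eigenvalues gives
$$\|\Sigma^\dagger\|\le4,\qquad|I-\Sigma\Sigma^\dagger|_2\le4|\Xi|_2.\tag{A4}$$

## Appendix B: Two records driven by the same couplings

In this appendix $s\in\{0,\sigma\}$. Binary networks amplify a small distance $d$ to order $\sqrt d$ in one step [17]. We quantify this instability to show that two typical records are, at almost all times, either nearly orthogonal or nearly equal up to sign.

We average over the couplings by fixing overlaps, as in [18]. Consider one or two records, and possibly a further configuration that is a fixed function of them. For prescribed values of these configurations, the fields they produce are Gaussian and independent across sites. Their covariance depends only on the Gram matrix $\mathsf C$ of the configurations.

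Let $\mathbb P_{\mathsf C}$ be the law under which the initial states are uniform, the fields are drawn independently at each site with this covariance, and the later spins are drawn from these fields. Summing over the values of the records gives, for every function $F\ge0$ of spins and fields,
$$\mathbb EF=\sum_{\mathsf C}\mathbb E_{\mathsf C}\big[F;\ \text{the Gram matrix equals }\mathsf C\big].\tag{B1}$$
Since $L$ is fixed, the sum has polynomially many terms.

Let $\rho(q)=\mathbb E\tanh(\beta g)\tanh(\beta g')$, for standard Gaussians $g,g'$ with correlation $(1-s^2)q$. The Hermite expansion of the odd function $\tanh(\beta\,\cdot)$ gives
$$|\rho(q)|\le\chi^2|q|+(1-\chi^2)|q|^3\le|q|\Big(\frac2\pi+\Big(1-\frac2\pi\Big)q^2\Big).\tag{B2}$$
For two records with overlaps $q_t$ and $\tilde q_t$, define
$$e_t=q_{t+1}-\rho(q_t),\qquad\tilde e_t=\tilde q_{t+1}-\rho(q_t),\qquad\mathcal E(x,x')=\sum_{t<L}(1-|q_t|)(e_t^2+\tilde e_t^2).$$
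Call a record *spread* if the matrix $(x(t)\cdot x(t')/N)_{t,t'<L}$ has norm at most $2$. A true record is spread whp, by Lemma 3(i).

**Lemma 5.** *Given $(A_s,B_s)$, let $x$ be a true record and let $x'$ be an independent record with law $\mathbb Q_s$. Then*
$$\mathbb E\big[e^{N\mathcal E(x,x')/(32K)};\ x,x'\text{ spread}\big]\le e^{o(N)}.$$

*Proof.* We use the following Gaussian Hölder inequality [19, Theorem 1]. Suppose a centered Gaussian vector with blocks $G_t$ has covariance $\mathsf T\preceq\operatorname{diag}(P_t\mathsf T_{tt})$. Then, for nonnegative measurable $F_t$,
$$\mathbb E\prod_tF_t(G_t)\le\prod_t\big(\mathbb EF_t(G_t)^{P_t}\big)^{1/P_t}.$$

Generate $x'$ from the fields $A_sx'(t)$ plus fresh Gaussian noise of variance $s^2$. Fix a Gram matrix in (B1) for which both records are spread. Treat $\rho(q_t)$ and $1-|q_t|$ as constants read from $\mathsf C$, and then drop the constraint on the Gram matrix. Times with $|q_t|=1$ do not contribute and are omitted.

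At one site, let $G_t$ be the pair of fields of the two records at time $t$. Each record's fields have covariance of norm at most $2$, so $\mathsf T\preceq4I$. Also $\mathsf T_{tt}\succeq(1-|q_t|)I$. We may therefore take $P_t=4/(1-|q_t|)$. Average over the thermal noise, and use Jensen's inequality and Hoeffding's lemma in each factor. For real $b_t$ this gives
$$\mathbb E_{\mathsf C}\exp\sum_tb_t\big(x_i(t+1)x'_i(t+1)-\rho(q_t)\big)\le\exp\sum_t\frac{2b_t^2}{1-|q_t|}.$$

Replace $b_t$ by $w_ib_t$ and multiply over sites. By (2), the vector $U_t=\sqrt{N(1-|q_t|)/(4K)}\;\tilde e_t$ satisfies $\mathbb E_{\mathsf C}e^{b\cdot U}\le e^{\|b\|^2/2}$ for all $b$. Integrating over $b\sim\mathcal N(0,I/2)$ gives $\mathbb E_{\mathsf C}e^{\|U\|^2/4}\le2^{L/2}$. The same holds with $e_t$ in place of $\tilde e_t$. Cauchy–Schwarz and the sum over $\mathsf C$ conclude. ∎

Lemma 5 says little when $|q_t|$ is close to $1$, so we treat small distances separately. Let $\eta>0$ be a small absolute constant.

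Call $A_s$ *regular* if $\|A_s\|\le3$ and all its submatrices with at most $\eta N$ rows and columns have norm at most $1/8$. Define the loss
$$\ell(x,y)=\sum_i\big(y_i(A_sx)_i\big)_-=\frac12\Big(\sum_i|(A_sx)_i|-y\cdot A_sx\Big).$$
Call a record *isolated* if each of its transitions $(x,y)=(x(t),x(t+1))$ satisfies $y\cdot A_sx\ge N/2$ and
$$\ell(x',y)-\ell(x,y)\ge\frac N4\,d(x,x')\qquad\text{whenever }d_0\le d(x,x')\le\eta.\tag{B3}$$

**Lemma 6.** *Whp, $A_s$ is regular and a true record is isolated.*

*Proof.* We have $\|A_s\|\le3$ whp, and a given small submatrix has norm above $2\sqrt\eta+z$ with probability at most $e^{-Nz^2/2}$ [20]. There are at most $e^{2N\mathsf H(\eta)}$ such submatrices, so $A_s$ is regular whp. By Lemma 3, $y\cdot A_sx/N\to(1-s^2)\chi\ge0.7$.

For (B3), fix a time and a set of $dN$ sites, and obtain $x'$ by flipping these sites. Under every $\mathbb P_{\mathsf C}$, the left side of (B3) is a sum of $N$ independent copies of
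$$V=(yu')_--(yu)_-,\qquad u'=(1-2d)u+2\sqrt{d(1-d)(1-s^2)}\;\xi.$$
Here $(u,v,y)$ is the reference triple and $\xi$ is independent of it. Since $\mathbb E|u'|=\mathbb E|u|$, we have $\mathbb EV=d\,\mathbb Eyu\ge0.7d$.

Also $|V|\le|u'-u|\le2\sqrt d\,(|u|+|\xi|)$. If $V\ne0$, then $yu<0$ or $yu'<0$, which forces
$$|u|\le2|v+\zeta|+4\sqrt d\,|\xi|.$$
Note that $\mathbb E|v+\zeta|\le s+1/\beta\le s+\sqrt d$. Integrating first over $u$ gives, for $0<\nu\le d^{-1/2}$,
$$\mathbb E\,V^2e^{\nu|V|}\le Cd(s+\sqrt d),$$
with $C$ absolute. Take $\nu=c/(s+\sqrt d)$, with $c$ a small absolute constant. The inequality $e^{-z}\le1-z+z^2e^{|z|}$ gives $\mathbb Ee^{-\nu V}\le e^{-\nu d/2}$. So under $\mathbb P_{\mathsf C}$, (B3) fails for this set of sites with probability at most $e^{-\nu dN/4}$.

For $d_0\le d\le\eta$,
$$(s+\sqrt d)\log(e/d)\le\sigma\log(e/p^2)+\sqrt\eta\log(e/\eta)\le c/8.$$
The failure probability is therefore at most $e^{-2Nd\log(e/d)}$, while there are at most $e^{Nd\log(e/d)}$ sets of $dN$ sites. Summing over sets, distances, times and Gram matrices gives at most $e^{-Nd_0+o(N)}$. ∎

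Let $S(x,x')$ be the set of inner times $t$ at which, for one common choice of sign,
$$d(x(t),\pm x'(t))\le d_0\qquad\text{and}\qquad d(x(t+1),\pm x'(t+1))\le d_0.$$

**Lemma 7.** *If $A_s$ is regular and the records $x,x'$ are isolated, then*
$$\sum_{t<L,\ t\notin S(x,x')}\big(|q_t|+|\tilde q_t|\big)\le C\lambda(1+\mathcal E)+C\sqrt{L\mathcal E}.$$

*Proof.* Call a time *close* if $|q_t|\ge1-2\eta$, and *far* otherwise. At a far time, (B2) gives $|\rho(q_t)|\le\kappa|q_t|$, with an absolute $\kappa<1$. So a far time followed by a close time contributes at least a positive constant to $\mathcal E$. There are therefore at most $C(1+\mathcal E)$ maximal runs of close or far times.

At a far time, $|q_{t+1}|\le\kappa|q_t|+|e_t|$ and $|\tilde q_{t+1}|\le|q_t|+|\tilde e_t|$. Summing along each far run, the far times contribute at most
$$C(1+\mathcal E)+C\sum_{t<L\text{ far}}(|e_t|+|\tilde e_t|)\le C(1+\mathcal E)+C\sqrt{L\mathcal E}.$$

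Now let $t$ and $t+1$ both be close, with transitions $(x,y)$ and $(x',y')$. Isolation is invariant under a global sign change, so we may assume $d_t:=d(x,x')\le\eta$. If $d(y,-y')\le\eta$, then
$$N\le y\cdot A_sx+y'\cdot A_sx'=(y+y')\cdot A_sx-y'\cdot A_s(x-x')\le12\sqrt\eta\,N,$$
which is impossible. Hence $d_{t+1}:=d(y,y')\le\eta$.

If $d_t\ge d_0$, add (B3) for the two transitions. The absolute values in $\ell$ cancel, and regularity gives
$$\frac{Nd_t}2\le\frac12(y-y')\cdot A_s(x-x')\le\frac N4\sqrt{d_td_{t+1}}.$$
Thus $d_t\le\max(d_0,d_{t+1}/4)$. In each close run, all but $C\log(1/d_0)\le C\lambda$ times therefore belong to $S(x,x')$. ∎

## Appendix C: Proof of Proposition 2

We use Appendix B with $s=\sigma$. Since $p\ge p_c$, we have $h\le p$, $1/\beta\le Cp$ and $d_0\le Cp^2$.

**A code determined by $A$.** Let $\mathcal C(A)$ be the set of spread, isolated records $x$ such that
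$$\mathbb Q_\sigma(x)\ge e^{-\theta^4NL},\qquad\sum_{x'\text{ spread}}\mathbb Q_\sigma(x')\,e^{N\mathcal E(x,x')/(32K)}\le e^{\theta^4NL}.$$
A true record belongs to $\mathcal C(A)$ whp. The first condition follows from (A1), and the second from Lemma 5 and Markov's inequality.

For $x,x'\in\mathcal C(A)$, the two conditions give $\mathcal E(x,x')\le64K\theta^4L$. If $A$ is regular, Lemma 7 and $\lambda\le pL$ then yield
$$\sum_{t<L,\ t\notin S(x,x')}|q_t|\le C_1\theta^2L.\tag{C1}$$

**Short lists.** The next argument adapts the Johnson bound [21]. Let $A$ be regular, and let $z=(z(t))_{t<L}$ be any real array with $\|z\|^2\le KNL$. Put $C_2=\sqrt{K(C_1+1)}$. We claim that there is a list $x^{(1)},\dots,x^{(k)}\in\mathcal C(A)$, with $k\le\theta^{-2}$, such that every $x\in\mathcal C(A)$ satisfies
$$\sum_{t\notin\bigcup_jS(x,x^{(j)})}|z(t)\cdot x(t)|\le C_2\theta NL.\tag{C2}$$

Start from the empty list, and append a record violating (C2) as long as one exists. When $x^{(j)}$ is appended, define an array $v_j$ as follows. At times in $\bigcup_{i<j}S(x^{(j)},x^{(i)})$, set $v_j(t)=0$. At other times set $v_j(t)=\pm x^{(j)}(t)$, with the sign that makes $z(t)\cdot v_j(t)\ge0$.

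Then $z\cdot v_j>C_2\theta NL$ and $\|v_j\|^2\le NL$. By (C1), $|v_i\cdot v_j|\le C_1\theta^2NL$ for $i\ne j$. Cauchy–Schwarz for $z\cdot\sum_{j\le k}v_j$ gives
$$C_2^2\theta^2<K(1/k+C_1\theta^2).$$
Hence $k<\theta^{-2}$, which proves the claim.

**The typical set.** Let $\mathcal T$ be defined by three conditions.

1. The matrix $A$ is regular.
2. All but at most $\theta R$ records are *admissible*: they lie in $\mathcal C(A)$, and each of their transitions has probability at most $e^{-N(h-\theta p)}$ given $W$.
3. For every $s=\theta^k$ with $5\le k\le n-4$, and every set $S$ of at least $\theta T$ inner steps,
$$\big|\chi^{-1}D_S^s\Sigma_S^\dagger-(A_{\theta s}-A_s)\big|_2\le C_3\theta s.\tag{C3}$$

The first holds whp by Lemma 6. The second holds whp by Markov's inequality, since each record is admissible whp.

For the third, note that $\alpha s\ge\theta^{-4}$ and $1/\beta\le Cs$. Whp $\|B_s\|\le3s$ and $\|B_{\theta s}\|\le3\theta s$. By (A2)–(A4),
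$$|\chi^{-1}D_S^s\Sigma_S^\dagger-B_s|_2\le\frac{C\sqrt s}{\theta\sqrt\alpha}\le C\theta s.$$
Since $B_s=(A_{\theta s}-A_s)+B_{\theta s}$, (C3) follows. Thus $\Theta\in\mathcal T$ whp.

**The set $S$.** Fix $X$ and a regular $A'$. For each record $x$ of $X$, build the list in $\mathcal C(A')$ associated with $z_i(t)=w_ix_i(t)$. These lists depend only on $(X,A')$.

Given $\Theta'\in\mathcal T$, define $S$ record by record. In an admissible record $x'$, take the times $\bigcup_jS(x',x^{(j)})$, using the list with the same record index. In other records take no times. Then (5) follows from (C2) and condition 2.

**The probability bound.** We take a union bound over $S$ and over the values $(x'_a,x'^+_a)_{a\in S}$. At each step of $S$, these two configurations are within distance $d_0$ of a list element, up to sign. For large $N$, the number of possibilities is therefore at most
$$\big(1+2\theta^{-2}e^{2N\mathsf H(d_0)}\big)^T\le e^{\theta pNT}.$$

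Fix one possibility, and condition on all the matrices $A'_s$. By the Markov property, the probability that $X'$ takes the prescribed values is at most the product of the prescribed transition probabilities. If these values can occur in admissible records, that product is at most
$$e^{-N|S|(h-\theta p)}.$$

If $|S|\ge\theta T$, the matrices must also satisfy (C3). With the values fixed, $\chi^{-1}D^s_S\Sigma_S^\dagger$ is a function of $A'_s$ alone. The increment $A'_{\theta s}-A'_s$ is independent of $A'_s$ and of all coarser scales. Its entries are i.i.d. Gaussians of variance $s^2(1-\theta^2)/N$. Bounding its density by the maximum, it lies in a prescribed $|\cdot|_2$-ball of radius $C_3\theta s$ with probability at most $(C\theta)^{N^2}$.

Apply this successively at the $n-8$ scales, starting from $A'=A'_{\theta^5}$. The probability that all the constraints (C3) hold is at most
$$(C\theta)^{(n-8)N^2}\le\theta^{(n-9)N^2}=e^{-(1-9/n)\lambda N^2}.$$
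Multiplying the number of possibilities by the thermal bound, and by this last bound when $|S|\ge\theta T$, proves (6). ∎
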